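# A One-Step Proof of the Master Theorem for Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Si, Blanchet and Zhou showed that a function solving both the sup-inf and the inf-sup robust Bellman equation is the value of an S-rectangular robust Markov decision process. This holds whether each player is history-dependent, Markov or time-homogeneous. We prove their theorem by examining only the first transition of the process. The largest gain $M$ that either player can obtain against an $\varepsilon$-greedy opponent satisfies $M\le\varepsilon+\gamma M$, and the theorem follows from this scalar inequality. The proof uses no theory of Markov decision processes, induction on time, martingale, fixed point theorem or minimax theorem. It assumes no convexity, compactness or existence of optimizers.

## 1 Introduction

Distributionally robust reinforcement learning seeks policies that remain reliable when the deployment environment differs from the training one. The difference is modeled by an adversary who chooses transition probabilities while a controller chooses actions. Algorithms work with a robust Bellman equation, so they rely on a dynamic programming principle (DPP): the solution of that equation must be the value of the control problem.

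The Master Theorem of Wang, Si, Blanchet and Zhou [14] gives one sufficient condition for the DPP under nine information structures. Its proof faces two obstacles.

1. **Asymmetric information.** One player may use the entire history while the other must repeat a single decision rule.
2. **Arbitrary decision sets.** Best responses need not exist, and minimax theorems need not apply.

### 1.1 Results and Methodology

We prove the Master Theorem, together with the strong duality noted in [14], as Theorem 1. The statement covers every initial distribution and all policy classes lying between the time-homogeneous and history-dependent ones.

The two Bellman equations supply each player with a time-homogeneous policy that is $\varepsilon$-greedy for their common solution $u$. Let $M$ be the most that any opponent gains against either policy, relative to $u$. After one transition the greedy policy is unchanged, and the opponent's remaining plan is again a policy. The opponent therefore gains at most $\varepsilon$ now and at most $\gamma M$ later. Thus $M\le\varepsilon+\gamma M$.

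### 1.2 Literature Review

The DPP was established for SA-rectangular models in [3, 5, 7] and for convex S-rectangular models in [16, 17]. Li and Shapiro [6] relate static and game formulations over a finite horizon, and Grand-Clément [4] gives a recent introduction to the field. Three arguments are closest to ours.

- **Reduction to two control problems.** The proof outlined in the slides of [14] fixes a one-step saddle point. It solves the controller's problem against the adversary's part, then solves the adversary's problem against the controller's part by backward induction. We keep its use of one stationary policy from each equation, and its final sandwich. Neither control problem has to be solved here.
- **Recursion for the value.** For finite stochastic games, Renault [8, §1.2] obtains the existence of a value from a minimax theorem on the strategy spaces. He then derives Shapley's equation [10] by a first-stage argument and identifies its solution by contraction. We apply the first-stage argument to returns of individual policies, so the existence and uniqueness steps disappear.
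- **Verification.** The shortest earlier route we know is the classical verification argument for stochastic games; see Sorin [12]. It establishes an inequality conditional on the history at every date, sums these inequalities, and lets the terminal term vanish. Related results for robust models are in Wang and Atia [15] and, for average reward, Wang and Si [13, Theorem 2]. That argument is already short, so our saving over it is the smallest of the three and lies in ingredients more than length. Conditioning on histories, telescoping and the limit in the horizon are replaced by a computation at time zero.

The device of bounding a supremum in terms of a discounted copy of itself is classical. It underlies the contraction estimates of Shapley [10], Blackwell [1] and Denardo [2], and the bargaining argument of Shaked and Sutton [9]. Our contribution is to apply it to a quantity that settles the whole Master Theorem at once. The theorem and the consequences derived below are due to [14] and its predecessors.

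### 1.3 Remark on Paper Organization

Section 2 defines the model. Section 3.1 contains the complete proof of the Master Theorem. Sections 3.2 and 3.3 treat consequences and are not used in that proof.

## 2 Robust MDPs: Construction and Definitions

Let $S$ and $A$ be finite nonempty sets of states and actions. Fix a reward $r:S\times A\to\mathbb R$ and a discount factor $\gamma\in[0,1)$. Write $\mathcal P(E)$ for the set of probability distributions on $E$. The players' decision sets are arbitrary nonempty sets
$$
\mathcal Q\subset\mathcal P(A),\qquad \mathcal P_s\subset\{A\to\mathcal P(S)\}\quad(s\in S).
$$

### 2.1 Attributes of the Controller and the Adversary

A *history* is a sequence $h=(x_0,a_0,\dots,a_{t-1},x_t)$ with $t\ge0$. Its last state is denoted by $x(h)$. Since $h$ determines $t$, policies need no time index.

**Definition 1 (Policies).** A *controller policy* assigns to each history an element $\pi(h)\in\mathcal Q$, with entries $\pi(a|h)$. An *S-rectangular adversary policy* assigns an element $\kappa(h)\in\mathcal P_{x(h)}$, with entries $\kappa(y|h,a)$. A policy is *Markov* if it depends only on $(t,x_t)$, and *time-homogeneous* if it depends only on $x_t$.

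We denote the time-homogeneous, Markov and history-dependent classes by
$$
\Pi_{\rm S}\subset\Pi_{\rm M}\subset\Pi_{\rm H},\qquad \mathrm K_{\rm S}\subset\mathrm K_{\rm M}\subset\mathrm K_{\rm H}.
$$

The *continuations* of $\pi$ and $\kappa$ after $(s,a)$ are
$$
\pi^{sa}(h)=\pi(s,a,h),\qquad \kappa^{sa}(h)=\kappa(s,a,h).
$$
Prefixing a history does not change its last state. Hence $\pi^{sa}\in\Pi_{\rm H}$, $\kappa^{sa}\in\mathrm K_{\rm H}$, and *a time-homogeneous policy is its own continuation*.

### 2.2 Probability on the Path Space

Started at $x_0$, the process $(X_k,A_k)_{k\ge0}$ begins with the path $g=(x_0,a_0,\dots,x_t,a_t)$ with probability
$$
P_{x_0}^{\pi,\kappa}(g)=\prod_{k=0}^{t}\pi(a_k|h_k)\prod_{k=0}^{t-1}\kappa(x_{k+1}|h_k,a_k),\qquad h_k=(x_0,a_0,\dots,x_k). \tag{2.1}
$$
The *return* is
$$
v(s,\pi,\kappa)=\sum_{t=0}^\infty\gamma^t E_s^{\pi,\kappa}[r(X_t,A_t)]. \tag{2.2}
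$$
The series converges absolutely, and $|v|\le\|r\|_\infty/(1-\gamma)$. For $\mu\in\mathcal P(S)$ and $u:S\to\mathbb R$, put
$$
v(\mu,\pi,\kappa)=\sum_s\mu(s)v(s,\pi,\kappa),\qquad \mu u=\sum_s\mu(s)u(s).
$$

## 3 Dynamic Programming Principles

Given $u:S\to\mathbb R$, define the one-step payoff
$$
L_s(\phi,q)=\sum_{a,y}\phi(a)\,q(y|a)\,[r(s,a)+\gamma u(y)],\qquad \phi\in\mathcal Q,\ q\in\mathcal P_s.
$$

**Definition 2 (Bellman equations).** The *robust Bellman equation* and the *inf-sup equation* for $u$ are, respectively,
$$
u(s)=\sup_{\phi\in\mathcal Q}\inf_{q\in\mathcal P_s}L_s(\phi,q)\qquad(s\in S), \tag{3.1}
$$
$$
u(s)=\inf_{q\in\mathcal P_s}\sup_{\phi\in\mathcal Q}L_s(\phi,q)\qquad(s\in S). \tag{3.2}
$$

### 3.1 The Master Theorem

**Theorem 1** (Wang, Si, Blanchet and Zhou [14]). *Suppose that $u$ satisfies (3.1) and (3.2). Let $\Pi_{\rm S}\subset\Pi\subset\Pi_{\rm H}$ and $\mathrm K_{\rm S}\subset\mathrm K\subset\mathrm K_{\rm H}$, with equality allowed. Then, for every $\mu\in\mathcal P(S)$,*
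$$
\sup_{\pi\in\Pi}\inf_{\kappa\in\mathrm K}v(\mu,\pi,\kappa)=\inf_{\kappa\in\mathrm K}\sup_{\pi\in\Pi}v(\mu,\pi,\kappa)=\mu u.
$$

*Proof.* For any path $g$ starting at $y$, formula (2.1) factors as
$$
P_s^{\pi,\kappa}(s,a,g)=\pi(a|s)\,\kappa(y|s,a)\,P_y^{\pi^{sa},\kappa^{sa}}(g).
$$
Separating the term $t=0$ in (2.2) therefore gives
$$
v(s,\pi,\kappa)=\sum_{a,y}\pi(a|s)\,\kappa(y|s,a)\,\big[r(s,a)+\gamma\,v(y,\pi^{sa},\kappa^{sa})\big]. \tag{3.3}
$$

Fix $\varepsilon>0$. By (3.1) and (3.2), for each $s$ there are $d_s\in\mathcal Q$ and $p_s\in\mathcal P_s$ such that
$$
L_s(d_s,q)\ge u(s)-\varepsilon\quad\text{for all }q\in\mathcal P_s,\qquad
L_s(\phi,p_s)\le u(s)+\varepsilon\quad\text{for all }\phi\in\mathcal Q.
$$
These choices define time-homogeneous policies $d\in\Pi$ and $p\in\mathrm K$. Set
$$
M=\sup_{s\in S,\ \pi\in\Pi_{\rm H},\ \kappa\in\mathrm K_{\rm H}}\ \max\big\{v(s,\pi,p)-u(s),\ \ u(s)-v(s,d,\kappa)\big\},
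$$
which is finite because $v$ and $u$ are bounded. Since $p$ and $d$ are their own continuations, the definition of $M$ bounds the returns on the right of (3.3). Thus, for all $s,\pi,\kappa$,
$$
\begin{aligned}
v(s,\pi,p)&\le L_s(\pi(s),p_s)+\gamma M\le u(s)+\varepsilon+\gamma M,\\
v(s,d,\kappa)&\ge L_s(d_s,\kappa(s))-\gamma M\ge u(s)-\varepsilon-\gamma M.
\end{aligned} \tag{3.4}
$$
Hence $M\le\varepsilon+\gamma M$, that is, $M\le\varepsilon/(1-\gamma)$. As $d\in\Pi$ and $p\in\mathrm K$,
$$
\mu u-M\le\inf_{\kappa\in\mathrm K}v(\mu,d,\kappa)\le\sup_{\pi\in\Pi}\inf_{\kappa\in\mathrm K}v(\mu,\pi,\kappa)\le\inf_{\kappa\in\mathrm K}\sup_{\pi\in\Pi}v(\mu,\pi,\kappa)\le\sup_{\pi\in\Pi}v(\mu,\pi,p)\le\mu u+M.
$$
Since $\varepsilon$ was arbitrary, the theorem follows. ∎

**Remark 1.** The proof also gives time-homogeneous policies that guarantee the value to within $\varepsilon/(1-\gamma)$, against every opponent and from every initial distribution. If the outer extrema in (3.1) and (3.2) are attained, one may take $\varepsilon=0$. Then $(d,p)$ is a saddle point of the dynamic game.

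### 3.2 Implications: SA-Rectangular and Convex S-Rectangular Adversaries

The right side of (3.1) is a $\gamma$-contraction of $u$ in the supremum norm, so (3.1) has a unique solution. Following [14], we check that it also solves (3.2) in the two standard models.

**Corollary 1.1.** *The conclusion of Theorem 1 holds for the solution $u$ of (3.1) in each of the following cases.*

*(a) $\mathcal Q$ contains all point masses, and each $\mathcal P_s$ is a product $\prod_{a\in A}\mathcal P_{s,a}$ with $\mathcal P_{s,a}\subset\mathcal P(S)$.*

*(b) $\mathcal Q$ is convex and compact, and each $\mathcal P_s$ is convex.*

*Proof.* (a) Fix $s$ and put
$$
m_a=r(s,a)+\gamma\inf_{\nu\in\mathcal P_{s,a}}\sum_y\nu(y)u(y).
$$
Point masses give $\sup\inf L_s\ge\max_a m_a$. Choosing each $q(\cdot|a)$ within $\varepsilon$ of its infimum gives $\inf\sup L_s\le\max_a m_a+\varepsilon$ for every $\varepsilon>0$. Since $\sup\inf L_s\le\inf\sup L_s$, equation (3.2) follows.

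(b) We use the following case of Sion's theorem [11]. Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $X$ compact. If $f:X\times Y\to\mathbb R$ is continuous, concave in its first variable and convex in its second, then $\sup_X\inf_Y f=\inf_Y\sup_X f$. Applying this to the bilinear function $L_s$ gives (3.2). ∎

### 3.3 Non-Convex Ambiguity Sets

Equation (3.2) was used only to choose $p_s$ independently of $\phi$. Allowing that dependence recovers the six cases in which [14] proves the DPP for arbitrary decision sets.

**Proposition 1.** *Let $u$ solve (3.1), and order the information structures by $\mathrm S<\mathrm M<\mathrm H$. If $i\le j$, then for every $\mu\in\mathcal P(S)$,*
$$
\sup_{\pi\in\Pi_i}\inf_{\kappa\in\mathrm K_j}v(\mu,\pi,\kappa)=\mu u.
$$

*Proof.* Fix $\varepsilon>0$ and choose $d$ as before. By (3.1), for each $s$ and $\phi\in\mathcal Q$ there is $b_s(\phi)\in\mathcal P_s$ with $L_s(\phi,b_s(\phi))\le u(s)+\varepsilon$. Define the reply to $\pi\in\Pi_{\rm H}$ by
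$$
\kappa_\pi(h)=b_{x(h)}(\pi(h)).
$$
Then $(\kappa_\pi)^{sa}=\kappa_{\pi^{sa}}$. Define $M$ with $v(s,\pi,\kappa_\pi)$ in place of $v(s,\pi,p)$. By (3.3), the inequalities (3.4) hold with $\kappa_\pi$ and $b_s(\pi(s))$ in place of $p$ and $p_s$. Again $M\le\varepsilon/(1-\gamma)$.

If $\pi\in\Pi_i$, then $\kappa_\pi\in\mathrm K_i\subset\mathrm K_j$. Together with $d\in\Pi_i$, this gives
$$
\mu u-M\le\sup_{\pi\in\Pi_i}\inf_{\kappa\in\mathrm K_j}v(\mu,\pi,\kappa)\le\sup_{\pi\in\Pi_i}v(\mu,\pi,\kappa_\pi)\le\mu u+M.
$$
Let $\varepsilon\downarrow0$. ∎

For the remaining three pairs, the counterexamples of [14] show that (3.1) alone does not suffice.

## 4 Conclusion

The Master Theorem rests on two facts. Each Bellman equation gives one player a decision that is nearly safe against every one-step reply, and a time-homogeneous policy is its own continuation. Together they give $M\le\varepsilon+\gamma M$. Because $M$ already ranges over all history-dependent opponents, this one inequality covers every information structure.
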